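\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{An exponential time-space tradeoff\\ for division-free in-place computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many fast algebraic algorithms have been made in-place at little cost, by letting them write on their inputs and restore them later. We prove that, for division-free algorithms, the cost can be exponential. Consider the update $v\pe X^{2^n}v \bmod f$ over $\C$, where $f$ is monic of degree $n$ and must be restored, and $\deg v<n$. It takes $n^{2+o(1)}$ ring operations with $O(n)$ extra registers, and $O(n2^n)$ ring operations with one. We show that every division-free program with $s$ extra registers needs at least $2^{n-32s-3}$ steps. The bound is unconditional, all registers are writable, and one step may evaluate an arbitrary polynomial in the whole memory. It follows from a general criterion on the Jacobian matrix of the map to be computed, which also applies to polynomials in a tridiagonal matrix. We further give a trilinear update, computable in quasi-linear time with linear space, whose division-free complexity with $1\le s\le n/4$ extra registers is $n^2/s$ up to logarithmic factors.
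\end{abstract}

\section{Introduction}

Fast algorithms in computer algebra tend to use more memory than the classical ones. A series of works has shown that this memory can often be saved, for matrix products~\cite{BDPZ09}, for polynomial products~\cite{Roc09,HR10,GGR19}, and for division, evaluation and interpolation~\cite{GGR20}. Dumas and Grenet~\cite{DG24} obtained a generic result of this kind. In their model an algorithm may modify its inputs if it restores them, and they show that every bilinear formula can then be accumulated in place with the same number of products. They also define \emph{over-place} algorithms, in which the result replaces part of the input, and use them for polynomial remainders~\cite{DG24b}. In these works, making the fast matrix and polynomial algorithms in-place costs a constant or logarithmic factor.

This raises a general question. Suppose that an operation has a fast algorithm, and that it also has an in-place algorithm. Does it have an in-place algorithm that is reasonably fast?

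The known lower bounds do not answer it. The classical time-space tradeoffs~\cite{BC82,Abr91} assume a read-only input and a write-only output, and they are at most quadratic. Morrison Orozco, Sheffield and Williams~\cite{MSW26} showed that borrowed memory can overcome such bounds; their own lower bound, for sorting, needs an output written in one pass. Pebble games give superpolynomial tradeoffs~\cite{PT78,LT82}, but only for the schedules of one fixed circuit. The exhaustive searches of~\cite{BDPZ09} and the bound of $25$ additions in~\cite{DG24} concern $2\times2$ matrix formulae with seven products. In the Boolean setting, Cook, Ghentiyala, Mertz, Pyne and Sheffield~\cite{CGMPS25} exhibit logspace functions with no in-place algorithm under cryptographic assumptions, and show that an unconditional proof would separate $\mathsf L$ from $\mathsf{NP}$.

The model closest to ours is that of the \emph{in situ} programs of Burckel, Gioan and Thom\'e~\cite{BGT14}, where one step replaces one register by any function of all of them. Over a finite alphabet, $4N-3$ such steps suffice for any map on $N$ registers, and these authors ask about programs whose steps are polynomials of bounded degree. Van der Kallen's theorem that $\mathrm{SL}_3(\C[X])$ has unbounded word length in elementary matrices~\cite{vdK82} is a qualitative lower bound for a restricted kind of polynomial program.

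We answer the question negatively for division-free algorithms. Fix a polynomial $g$ with $K$ simple roots and consider
\begin{equation}\label{eq:mod}
 v\gets g\cdot v \bmod f,\qquad f\text{ monic of degree }n,\quad \deg v<n,
\end{equation}
where $f$ and $v$ are the inputs and $f$ must be restored. For $K\ge n\ge4$ and $s\le n/32$, we prove that a division-free program with $s$ extra registers needs at least
\[
 \tfrac18\,K^{\,n/(n+32s)}
\]
steps. If $g=X^K+1$ over $\C$, binary powering solves the problem with $O(\log K)$ modular products and linear space. In place, one can multiply by the $K$ linear factors of $g$ in turn, and our bound shows that little can be gained over this. We know of no earlier unconditional superpolynomial lower bound, with writable inputs, for a polynomial-time problem that can be solved in place. Table~\ref{tab:main} summarizes this result and a second one in degree three.

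\begin{table}[ht]\centering
\caption{Division-free complexity with $s$ extra registers. The first two rows are over $\C$. In the last one, $p(a,b)$ is a middle product and $\odot$ is the entrywise product.}\label{tab:main}
\smallskip
\begin{tabular}{llll}
\toprule
Operation & Extra registers & Lower bound & Ring operations used\\
\midrule
$v\pe X^{2^n}v\bmod f$ & $1\le s\le n/32$ & $2^{n-32s-3}$ & $O(n2^n)$\\
 & $O(n)$ & & $n^{2+o(1)}$\\
$v\gets v\odot p(a,b)$ & $1\le s\le n/4$ & $\Omega(n^2/s)$ & $(n^2/s)\log^{O(1)}n$\\
\bottomrule
\end{tabular}
\end{table}

Both lower bounds are for updates whose target is also an operand. They say nothing about programs that divide by computed values, and over a finite field they apply to programs that are correct as polynomial identities.

Section~\ref{sec:model} describes the model. Section~\ref{sec:generic} proves a generic lower bound, which Section~\ref{sec:appl} applies to polynomials and to matrices. Section~\ref{sec:cubic} treats the trilinear update.

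\section{Computational model}\label{sec:model}

Let $\F$ be a field and $\varphi:\F^N\to\F^N$ a polynomial map. Inputs that must be restored are simply coordinates that $\varphi$ leaves unchanged. A \emph{program with $s$ extra registers} works on $w=N+s$ registers $r_1,\dots,r_w$. Initially the first $N$ hold the input $x$ and the others hold zero. The program is a sequence of \emph{steps}
\[
 r_i\gets P(r_1,\dots,r_w),
\]
where $P$ is any polynomial over $\F$. It \emph{computes} $\varphi$ if the first $N$ registers finally hold $\varphi(x)$, as polynomials in $x$. Programs are thus division-free, except for divisions by constants.

A program is \emph{arithmetic} if each $P$ is of the form $L_0$ or $L_0+L_1L_2$, with $L_0,L_1,L_2$ affine forms. Steps of the second form are \emph{multiplications}. In upper bounds, a \emph{ring operation} is an arithmetic step that involves $O(1)$ registers. Polynomials of size $n$ can be multiplied with $\M(n)=O(n\log n\log\log n)$ ring operations and $O(n)$ registers~\cite{CK91}. The same bounds hold, up to constant factors, for a product modulo a monic polynomial~\cite[Ch.~9]{GG13}.

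Lower bounds for programs apply to the algebraic RAM of~\cite{DG24} with ring operations, whatever the size of its pointers and of its call stack. Over an infinite field they remain valid if the RAM can test ring elements for equality. Indeed, follow the path on which every test of a nonzero polynomial in $x$ is answered ``nonzero''. Every finite part of this path is followed by a Zariski-dense set of inputs. The path is therefore no longer than the worst-case running time, and its steps compute $\varphi$ identically.

A program remains correct over any extension of $\F$. \emph{In all proofs of lower bounds we thus assume that $\F$ is algebraically closed.}

Consider a program with $T$ steps that computes $\varphi$. For $0\le t\le T$, let $\sigma_t:\F^N\to\F^w$ give the state after $t$ steps, and let $\rho_t:\F^w\to\F^N$ be the map defined by the remaining steps. Then $\varphi=\rho_t\circ\sigma_t$. Write $J(x)$ for the Jacobian matrix of $\varphi$ at $x$, $Y_t(x)$ for that of $\sigma_t$ at $x$, and $D_t(x)$ for that of $\rho_t$ at $\sigma_t(x)$. For $t\le t'$ the chain rule gives
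\begin{equation}\label{eq:chain}
 J=D_tY_t,\qquad D_t=D_{t'}E_{t,t'},
\end{equation}
where $E_{t,t'}(x)$ is the $w\times w$ Jacobian matrix of steps $t+1,\dots,t'$ at $\sigma_t(x)$. The Jacobian matrix of one step differs from the identity in a single row. Hence
\begin{equation}\label{eq:corank}
 \dim\ker E_{t,t'}(x)\le t'-t\qquad\text{for all }x.
\end{equation}

\section{A generic lower bound}\label{sec:generic}

If $J$ is singular on a hypersurface, then the program has to lose rank there at some time. One step loses at most one dimension at any point, so hypersurfaces that cross should be handled at different times. Without extra registers this is easily made precise.

\begin{example}\label{ex:zero}
Take~\eqref{eq:mod} with $g$ monic and separable of degree $K$, $n\ge2$ and $s=0$. Then $\det J=\pm\prod_{g(\zeta)=0}f(\zeta)$, and each factor $f(\zeta)$ divides the Jacobian determinant of exactly one step. Suppose that one step receives two factors $f(\zeta)$ and $f(\zeta')$. At an input with $\gcd(f,g)=(X-\zeta)(X-\zeta')$ it is the only singular step, so $J$ has corank at most $1$. But multiplication by $g$ modulo this $f$ has corank $2$. Hence $T\ge K$.
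\end{example}

One extra register defeats this argument. If it keeps a copy of the coefficient $v_{n-1}$, then no rank is ever lost at a general point of any hyperplane $f(\zeta)=0$. We therefore work with intersections of many more than $s$ hypersurfaces.

\begin{definition}\label{def:cross}
A \emph{$(K,d)$-crossing} of $\varphi$ consists of a Zariski-open set $U\subseteq\F^N$ and of polynomials $(\ell_\zeta)_{\zeta\in\Omega}$, with $|\Omega|=K$, such that for every $S\subseteq\Omega$ with $|S|\le d$:
\begin{enumerate}
\item[(i)] the set $Z_S=\{x\in U:\ell_\zeta(x)=0\text{ for all }\zeta\in S\}$ is irreducible;
\item[(ii)] there is a point $x_S\in Z_S$ where the differentials of the $\ell_\zeta$, $\zeta\in S$, are linearly independent, and there are matrices $P,Q$ of rational functions, defined and invertible at $x_S$, such that
\[
 PJQ=\Id_{N-|S|}\oplus\diag(\ell_\zeta)_{\zeta\in S}.
\]
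\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:generic}
Let $K\ge d\ge4$ and suppose that $\varphi$ has a $(K,d)$-crossing over the algebraic closure of $\F$. Every division-free program that computes $\varphi$ with $s\le d/32$ extra registers has at least $\frac18K^{d/(d+32s)}$ steps.
\end{theorem}

Fix such a program. In the rest of this section, a \emph{set} is a subset of $\Omega$ with at most $d$ elements. We say that a set $I$ is
\begin{itemize}
\item \emph{pending} at time $t$ if $Y_t(x)$ is injective for some $x\in Z_I$;
\item \emph{done} at time $t$ if $D_t(x)$ is surjective for some $x\in Z_I$.
\end{itemize}
Both properties pass to subsets, since $I'\subseteq I$ implies $Z_I\subseteq Z_{I'}$. Every set is pending at time $0$ and done at time $T$. A set can have both properties at once, but only if it is small.

\begin{lemma}\label{lem:speed}
If $I$ is pending at time $t$ and done at time $t'\ge t$, then $|I|\le s+t'-t$.
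\end{lemma}
\begin{proof}
Each of the following conditions holds on a nonempty open subset of $Z_I$: $Y_t$ is injective; $D_{t'}$ is surjective; and, by~(ii), $\dim\ker J=|I|$. As $Z_I$ is irreducible, all three hold at some point. There, $\ker D_{t'}$ has dimension $s$. From $J=D_{t'}E_{t,t'}Y_t$ and~\eqref{eq:corank} we get $\dim\ker J\le s+t'-t$.
\end{proof}

The next lemma is the main algebraic step. It shows that a program cannot spread its progress evenly over the elements of a set.

\begin{lemma}\label{lem:split}
At every time $t$, every set $S$ is the disjoint union of a done set and a pending set.
\end{lemma}
\begin{proof}
With the notation of~(ii), put $D=PD_t$ and $Y=Y_tQ$. Then
\[
 DY=\Lambda:=\Id_{N-|S|}\oplus\diag(\ell_\zeta)_{\zeta\in S}.
\]
We index the last $|S|$ coordinates by $S$, with basis vectors $e_\zeta$. The kernel of $Y(x_S)$ lies in that of $\Lambda(x_S)$, so its vectors are supported on $S$. Let $H\subseteq S$ be the union of their supports.

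By the definition of $H$, \emph{the columns of $Y(x_S)$ with index outside $H$ are linearly independent}.

Next let $\zeta\in H$, and choose a constant vector $u\in\ker Y(x_S)$ with $u_\zeta=1$. Choose a directional derivative $\partial$ such that, at $x_S$, $\partial\ell_\zeta=1$ and $\partial\ell_{\zeta'}=0$ for the other $\zeta'\in S$. Apply $\partial$ to $DYu=\Lambda u$ and evaluate at $x_S$. Since $Y(x_S)u=0$, this gives
\[
 D(x_S)\,(\partial Y)(x_S)\,u=e_\zeta .
\]
The image of $D(x_S)$ thus contains $e_\zeta$ for all $\zeta\in H$. Hence \emph{the rows of $D(x_S)$ with index in $H$ are linearly independent}.

Now let $I\subseteq S$. By independence of the differentials, no $\ell_\zeta$ with $\zeta\in S\setminus I$ vanishes identically on $Z_I$. Since $Z_I$ is irreducible and contains $x_S$, it has a point $x$ where these $\ell_\zeta$ are nonzero, $P$ and $Q$ are defined and invertible, and the two independence properties above still hold. At this point, the left and right kernels of $\Lambda$ consist of the vectors supported on $I$.

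Take $I=S\setminus H$. A vector of $\ker Y(x)$ lies in $\ker\Lambda(x)$, so it is supported outside $H$ and must be zero. Thus $S\setminus H$ is pending. Take $I=H$. A vector in the left kernel of $D(x)$ lies in the left kernel of $\Lambda(x)$, so it is supported on $H$ and must be zero. Thus $H$ is done.
\end{proof}

The partitions given by Lemma~\ref{lem:split} for different sets need not agree, so they do not define an order on $\Omega$. We proceed instead by bisection on time. Say that a set \emph{fits} the interval $[t,t']$ if it is pending at $t$ and done at $t'$. Bisection makes the sets smaller, and the following lemma lets us rebuild large ones.

\begin{lemma}\label{lem:merge}
Let $I_1,I_2$ be disjoint sets that fit $[t,t']$, with $|I_1|+|I_2|\le d$. Removing at most $4s$ elements from $I_1\cup I_2$ gives a set that fits $[t,t']$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:split} to $I_1\cup I_2$ at both times. Let $H$ be the done part at time $t$, and $H'$ the pending part at time $t'$. The set $(I_1\cup I_2)\setminus(H\cup H')$ fits $[t,t']$. For $i=1,2$, the set $H\cap I_i$ is both pending and done at time $t$, and $H'\cap I_i$ is both pending and done at time $t'$. By Lemma~\ref{lem:speed}, each of these four sets has at most $s$ elements.
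\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Call a set \emph{small} if it has fewer than $d/2$ elements. A \emph{packing} of an interval is a family of pairwise disjoint sets that fit it, at most one of which is small. Its \emph{mass} is the total number of elements. Cutting $\Omega$ into sets of size $d$ and one remainder gives a packing of $[0,T]$ of mass $K$.

Consider a packing of $[t,t']$ of mass $m$. It has at most $2m/d+1$ sets. Let $c=\lfloor(t+t')/2\rfloor$, and split each set at time $c$ by Lemma~\ref{lem:split}. The done parts fit $[t,c]$ and the pending parts fit $[c,t']$. Keep a half of the interval that receives mass at least $m/2$, with its parts. As long as two of them are small, merge them by Lemma~\ref{lem:merge}. Each merge lowers the number of sets by one, so there are at most $2m/d$ merges. We obtain a packing of the half-interval of mass at least
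\[
 \frac m2-\frac{8sm}{d}=\frac m2\Bigl(1-\frac{16s}{d}\Bigr)\ge m\,2^{-1/\theta},
 \qquad\text{where }\theta=\frac{d}{d+32s}.
\]
Here we used $1-\varepsilon\ge2^{-2\varepsilon}$ for $0\le\varepsilon\le1/2$.

Let $k\ge0$ be the least integer such that $T\le2^k\lfloor d/4\rfloor$. After $k$ bisections we have a packing of mass at least $K2^{-k/\theta}$, for an interval of length at most $d/4$. By Lemma~\ref{lem:speed} its sets have at most $s+d/4<d/2$ elements. They are all small, so there is only one, and $K2^{-k/\theta}<d/2$. Thus $2^k>(2K/d)^\theta>1$, and $k\ge1$. By minimality of $k$, and since $\lfloor d/4\rfloor\ge d/8$,
\[
 T>2^{k-1}\lfloor d/4\rfloor>\frac d{16}\Bigl(\frac{2K}{d}\Bigr)^{\theta}
 =\frac18\Bigl(\frac d2\Bigr)^{1-\theta}K^\theta\ge\frac18K^\theta.\qedhere
\]
\end{proof}

\section{Over-place multiplication by a fixed polynomial}\label{sec:appl}

\subsection{Modular multiplication}\label{ssec:mod}

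The inputs of~\eqref{eq:mod} are the $N=2n$ coefficients of $f=X^n+\sum_{i<n}f_iX^i$ and $v=\sum_{i<n}v_iX^i$. The polynomial $g$ is fixed, and the program may depend on it in any way.

\begin{theorem}\label{thm:mod}
Let $K\ge n\ge4$ and let $g\in\F[X]$ have at least $K$ simple roots in the algebraic closure of $\F$. Every division-free program that computes $(f,v)\mapsto(f,\ gv\bmod f)$ with $s\le n/32$ extra registers has at least $\frac18K^{n/(n+32s)}$ steps.
\end{theorem}
\begin{proof}
We exhibit a $(K,n)$-crossing. Let $\Omega$ consist of $K$ simple roots of $g$, let $U=\F^{2n}$, and let $\ell_\zeta=f(\zeta)$. Fix $S\subseteq\Omega$ of size $k\le n$. The $\ell_\zeta$, $\zeta\in S$, are affine forms whose linear parts are rows of a Vandermonde matrix. Their differentials are thus independent, and $Z_S$ is an affine space.

Write $g=g_0g_S$ with $g_S=\prod_{\zeta\in S}(X-\zeta)$. Choose $\alpha$ with $g(\alpha)\ne0$, and let $x_S$ be the input $f=g_S\cdot(X-\alpha)^{n-k}$, $v=0$. The matrix $J$ is block triangular. Row operations turn it into $\Id_n\oplus G$, where $G$ is the matrix of multiplication by $g$ modulo $f$. At $x_S$ the polynomials $g_0$ and $f$ are coprime, so multiplication by $g_0$ is invertible there. It remains to diagonalize multiplication by $g_S$.

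Let $(L_\zeta)_{\zeta\in S}$ be the Lagrange basis of the polynomials of degree less than $k$. Euclidean division by $g_S$ gives
\[
 fL_\zeta=g_Sq_\zeta+f(\zeta)L_\zeta .
\]
For $i<k$, the quotient of $fX^i$ by $g_S$ is monic of degree $n-k+i$. So the $X^i$ for $i<n-k$, together with the $q_\zeta$, form a basis of the polynomials of degree less than $n$, over the ring $\F[f_0,\dots,f_{n-1}]$. A second basis consists of the $g_SX^i$ for $i<n-k$, together with the $-L_\zeta$. Multiplication by $g_S$ modulo $f$ sends $X^i$ to $g_SX^i$ and $q_\zeta$ to $-f(\zeta)L_\zeta$. In these two bases its matrix is $\Id_{n-k}\oplus\diag(f(\zeta))_{\zeta\in S}$. This proves~(ii), and Theorem~\ref{thm:generic} applies with $d=n$.
\end{proof}

When $g$ splits over $\F$, the operation can be carried out in place. Algorithm~\ref{alg:slow} does so with ring operations, and a change of basis brings the number of general steps close to the lower bound.

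\begin{algorithm}[ht]
\caption{Over-place modular multiplication by a split polynomial.}\label{alg:slow}
\begin{algorithmic}[1]
\Require $f$ monic of degree $n$; $v$ of degree less than $n$; constants $\zeta_1,\dots,\zeta_K$; one extra register $z$.
\Ensure $v\gets(X-\zeta_1)\cdots(X-\zeta_K)\,v\bmod f$.
\For{$j=1$ \textbf{to} $K$}
\State $z\gets v_{n-1}$
\For{$i=n-1$ \textbf{down to} $0$}
\State $v_i\gets v_{i-1}-\zeta_jv_i-zf_i$ \Comment{with $v_{-1}=0$}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
If $g$ has degree $K\ge1$ and splits over $\F$, then~\eqref{eq:mod} can be computed with $O(nK)$ ring operations and one extra register. It can also be computed by a program with $K+O(n)$ steps and no extra register.
\end{proposition}
\begin{proof}
After scaling $v$, we may assume that $g=\prod_{j\le K}(X-\zeta_j)$. The first claim is Algorithm~\ref{alg:slow}.

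For the second, put $\zeta_j=0$ for $j>K$ and $P_j=\prod_{i\le j}(X-\zeta_i)$. Let $u_j$ be the coefficient of $X^{n-1}$ in $P_jv\bmod f$. Since $P_{j+i}/P_j$ is monic of degree $i$, the vector $(u_j,\dots,u_{j+n-1})$ is obtained from the reversed coefficient vector of $P_jv\bmod f$ by a unitriangular matrix with entries polynomial in $f$. This matrix and its inverse can each be applied in $n$ steps.

For each $j$, write $f=\sum_{i=0}^nc_{j,i}P_{j+i}/P_j$, where $c_{j,n}=1$ and the $c_{j,i}$ are affine in the coefficients of $f$. Then $u_{j+n}=-\sum_{i<n}c_{j,i}u_{j+i}$, so one step overwrites $u_j$ by $u_{j+n}$. We convert $v$ to $(u_0,\dots,u_{n-1})$, perform $K$ such steps, and convert back. Finally $O(n)$ additions and subtractions put the registers in the right order.
\end{proof}

\begin{corollary}\label{cor:exp}
Let $n\ge4$ and consider division-free programs over $\C$ for the update $v\pe X^{2^n}v\bmod f$, with $f$ restored.
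\begin{enumerate}
\item With $O(n)$ extra registers, $O(n\M(n))$ ring operations suffice.
\item With $s$ extra registers, at least $2^{n-32s-3}$ steps are necessary.
\item For each fixed $s\ge0$, the minimal number of steps is $\Theta(2^n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first item, compute $X^{2^n}\bmod f$ by $n$ modular squarings. For the second, apply Theorem~\ref{thm:mod} to $g=X^{2^n}+1$ and use $n^2/(n+32s)\ge n-32s$; the claim is trivial if $s>n/32$. The third then follows from Proposition~\ref{prop:upper}.
\end{proof}

The same statements hold over $\R$ for the Chebyshev polynomial $g=T_{2^n}$, which has simple real roots and satisfies $T_{2k}=2T_k^2-1$. They also hold for $g=X^{2^n}-X$ over any field containing $\F_{2^n}$.

Large gaps occur at polynomial degree as well. Take $g=X^{n^c}+1$ over $\C$, for a fixed integer $c\ge1$. Then $O(\M(n)\log n)$ ring operations suffice with linear extra space, while $\Omega(n^c)$ steps are necessary with $O(n/\log n)$ extra registers.

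\begin{remark}\label{rk:div}
The absence of divisions is essential to a bound on the number of steps. Over the field $\F(f_0,\dots,f_{n-1})$, the map~\eqref{eq:mod} is linear in $v$. By~\cite[Section~6]{BGT14} it is computed by $2n-1$ steps with rational coefficients. Such a program may divide by zero on some inputs, and its coefficients may be expensive to evaluate.
\end{remark}

\subsection{Tridiagonal matrices}

Let $A$ be an $n\times n$ tridiagonal matrix, given by its $3n-2$ entries. The update $v\gets(A-\zeta\Id)v$ takes $O(n)$ ring operations and $O(1)$ extra registers. Hence $v\gets g(A)v$ can be done in place whenever $g$ splits. With $O(n)$ extra registers, one can instead compute the characteristic polynomial $p$ of $A$, reduce $g$ modulo $p$, and use Horner's rule. For $g=X^K+1$ this takes $O(n^2+\M(n)\log K)$ ring operations.

\begin{theorem}\label{thm:tri}
Under the assumptions of Theorem~\ref{thm:mod} on $g$, $K$, $n$ and $s$, every division-free program that computes $(A,v)\mapsto(A,\ g(A)v)$ for tridiagonal $A$ has at least $\frac18K^{n/(n+32s)}$ steps.
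\end{theorem}
\begin{proof}
Let $U$ be the set of inputs where all entries $A_{k,k-1}$ and $A_{k-1,k}$ are nonzero. The characteristic polynomials $p_k$ of the leading blocks of $A$ satisfy
\[
 p_k=(X-A_{k,k})\,p_{k-1}-A_{k,k-1}A_{k-1,k}\,p_{k-2}.
\]
Let $\mathcal N$ be the set of pairs $(p,q)$ of monic polynomials of degrees $n$ and $n-1$ whose Euclidean remainders have degrees $n-2,\dots,0$. Classically, this holds exactly when the Hankel determinants $\det(h_{i+j})_{0\le i,j<k}$ of the expansion $q/p=\sum_ih_iX^{-i-1}$ are nonzero for $k=1,\dots,n$; see for instance~\cite{GL83}. In particular $\mathcal N$ is open. Euclid's algorithm recovers the coefficients of the recurrence. So $(p_n,p_{n-1})$, the subdiagonal of $A$, and $v$ define an isomorphism
\[
 U\simeq\mathcal N\times(\F^*)^{n-1}\times\F^n .
\]

Every monic $p$ of degree $n$ occurs in $\mathcal N$. Indeed, if $q$ is the quotient of $p$ by a monic divisor of degree $k$, then the $k$-th Hankel determinant is $\pm1$. So none of the $n$ determinants vanishes identically on the polynomials $q$ of degree less than $n$. Some $q$ makes them all nonzero. It has degree $n-1$ since $h_0\neq0$, and we scale it to be monic.

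Put $\ell_\zeta=p_n(\zeta)$ for $K$ simple roots $\zeta$ of $g$. In the above coordinates, each $Z_S$ with $|S|\le n$ is a nonempty open subset of an affine space, and the differentials of the $\ell_\zeta$, $\zeta\in S$, are independent. On $U$ the matrix with columns $e_1,Ae_1,\dots,A^{n-1}e_1$ is invertible, and it conjugates $g(A)$ to multiplication by $g$ modulo $p_n$. Condition~(ii) therefore follows as in the proof of Theorem~\ref{thm:mod}, at any point of $U$ with $p_n=g_S\cdot(X-\alpha)^{n-|S|}$. We have a $(K,n)$-crossing, and Theorem~\ref{thm:generic} applies.
\end{proof}

\section{An over-place trilinear formula}\label{sec:cubic}

We now show that fast and in-place algorithms are already incompatible in degree three, over every field. For $a\in\F^{2n}$, $b\in\F^{3n-1}$ and $v\in\F^n$, consider
\begin{equation}\label{eq:cubic}
 v_j\gets v_j\cdot p_j(a,b),\qquad p_j(a,b)=\sum_{i=0}^{2n-1}a_ib_{i+j},\qquad 0\le j<n,
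\end{equation}
with $a$ and $b$ restored. The vector $p(a,b)$ is a middle product of two polynomials. This update takes only $n$ general steps, so here we count the multiplications of arithmetic programs.

\begin{theorem}\label{thm:cubic}
Let $\F$ be any field and $1\le s\le n/4$. Every division-free arithmetic program for~\eqref{eq:cubic} with $s$ extra registers has at least
\[
 \Bigl\lfloor\frac n2\Bigr\rfloor\frac{n-3s}{2s}=\Omega(n^2/s)
\]
multiplications. Conversely, $s$ extra registers and $O(n^2\M(s)/s^2)$ ring operations suffice.
\end{theorem}

As in the classical tradeoffs~\cite{BC82,Abr91}, we cut the program into short segments. We measure the progress of a segment by the rank that it loses at the zero input. We need one property of the $p_j$.

\begin{lemma}\label{lem:regular}
Let $L\subseteq\F^{2n}\times\F^{3n-1}$ be a linear subspace of codimension at most $n$. The common zero set of $p_0,\dots,p_{n-1}$ in $L$ has codimension at least $n$ in $L$.
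\end{lemma}
\begin{proof}
For $\lambda\ne0$, the matrix of the bilinear form $\sum_j\lambda_jp_j$ is that of multiplication by the nonzero polynomial $\sum_j\lambda_jX^j$, and has rank $2n$. As a quadratic form in $(a,b)$, this combination has a Hessian of rank $4n$, and so of rank at least $2n$ on $L$. Its critical points on $L$ thus form a subspace of codimension at least $2n$. Letting $\lambda$ range over $\mathbb P^{n-1}$, we see that the differentials of the $p_j|_L$ are independent outside a set of codimension at least $n+1$. Outside that set, the common zero set is smooth of codimension $n$.
\end{proof}

\begin{lemma}\label{lem:segment}
In an arithmetic program for~\eqref{eq:cubic}, if steps $t+1,\dots,t'$ include at most $n/2$ multiplications, then $\dim\ker E_{t,t'}(0)\le2s$.
\end{lemma}
\begin{proof}
Let $c=\sigma_t(0)$. We first find an affine subspace $\Pi\subseteq\F^w$ through $c$ on which the segment has a constant Jacobian matrix. Start from $\Pi=\F^w$ and go through the steps. At each multiplication, restrict $\Pi$ to the starting states for which both factors take the same values as for $c$. By induction, the current state is an affine function on $\Pi$, so these are two affine conditions. The final $\Pi$ has codimension $e\le n$. The Jacobian matrix of a step depends only on the values of its factors, so
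\begin{equation}\label{eq:const}
 E_{t,t'}(x)=E_{t,t'}(0)\qquad\text{whenever }\sigma_t(x)\in\Pi .
\end{equation}

Let $\rho$ be the $(a,b)$-part of $\rho_t$, so that $\rho(\sigma_t(a,b,v))=(a,b)$. Then $\rho(c)=0$, and the differential of $\rho$ at $c$ is surjective. It maps the direction of $\Pi$ onto a subspace of codimension at most $n$. Put $P_j=p_j\circ\rho$. The lowest-order part of $P_j$ at $c$ is $p_j$ composed with this differential. By Lemma~\ref{lem:regular}, the common zero set of all the $P_j$ in $\Pi$ has a tangent cone of codimension at least $n$ at $c$, so its local dimension is at most $w-e-n$. Each equation lowers local dimension by at most one. Hence, for every $I\subseteq\{0,\dots,n-1\}$,
\begin{equation}\label{eq:dim}
 \dim_c\{y\in\Pi:P_j(y)=0\text{ for all }j\in I\}\le w-e-|I| .
\end{equation}

Let $V$ be an irreducible component of $\sigma_t^{-1}(\Pi)$ through $0$. It has dimension at least $N-e$. Let $I$ be the set of $j$ such that $p_j$ vanishes on $V$. The differential of each $p_j$ vanishes only in codimension $4n>e$. At a general point $x\in V$, therefore, all these differentials are nonzero, and $p_j(x)=0$ exactly for $j\in I$. Put $\kappa=\dim\ker Y_t(x)$. The fibre of $\sigma_t$ through $x$ has local dimension at most $\kappa$, so the closure of $\sigma_t(V)$ has dimension at least $N-e-\kappa$. This closure is irreducible, contains $c$, and lies in the set of~\eqref{eq:dim}. Thus $N-e-\kappa\le w-e-|I|$, that is,
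\[
 \kappa\ge|I|-s .
\]

Let $W$ be the span of the coordinate vectors $e_j$ of $v$ with $j\in I$. We have $\ker J(x)=W$, and the image of $J(x)$ meets $W$ only in $0$. Choose a directional derivative $\partial$ with $\partial p_j(x)\ne0$ for all $j$. For $u\in\ker Y_t(x)\subseteq W$, differentiating $D_tY_tu=Ju$ at $x$ gives
\[
 D_t(x)\,(\partial Y_t)(x)\,u=\sum_{j\in I}u_j\,\partial p_j(x)\,e_j .
\]
The image of $D_t(x)$ therefore contains a $\kappa$-dimensional subspace of $W$, as well as the image of $J(x)$. So $\rank D_t(x)\ge\kappa+N-|I|\ge N-s$. By~\eqref{eq:chain} and~\eqref{eq:const}, $\rank E_{t,t'}(0)\ge N-s=w-2s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
Cut a program with $m$ multiplications into $k\le m/\lfloor n/2\rfloor+1$ segments, each with at most $n/2$ multiplications. We have $J=D_TE_{0,T}Y_0$, where $Y_0$ is injective and $\ker D_T$ has dimension $s$. By Lemma~\ref{lem:segment},
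\[
 n=\dim\ker J(0)\le s+2sk ,
\]
which gives the lower bound.

With one extra register, we compute each $p_j$ in turn and multiply $v_j$ by it, in $O(n^2)$ ring operations overall. This covers bounded $s$. For larger $s$, we compute the $p_j$ in blocks of $\Theta(s)$ consecutive indices. There are $O(n/s)$ blocks, and each takes $O(n/s)$ polynomial products of size $O(s)$, carried out in the extra registers.
\end{proof}

\begin{remark}
The accumulating version $c\pe v\odot p(a,b)$, with a separate vector $c$, is in-place in time $O(n\log n)$ when $\F$ has the roots of unity required by the FFT-based algorithm of~\cite{DG24}. Cut it into $O(1)$ subproblems with about $n/8$ outputs each. A subproblem involves blocks $c'$, $v'$ and the middle part of a polynomial product $a'b'$. Borrow an array $\tau$ of the size of this product from the rest of $c$ and, in the manner of Ben-Or and Cleve~\cite{BC92}, perform
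\[
 c'\me v'\odot\tau_{\mathrm{mid}};\qquad \tau\pe a'b';\qquad
 c'\pe v'\odot\tau_{\mathrm{mid}};\qquad \tau\me a'b'.
\]
With $O(1)$ extra registers and no divisions, the same formula thus takes quasi-linear time when it is accumulated into a separate vector, and quadratic time when it replaces an operand.
\end{remark}

\section{Conclusion}

Writable inputs are enough to accumulate fast bilinear formulae in place, but they do not give a general way to remove memory from division-free algorithms. For an explicit modular multiplication, the best in-place program is exponentially slower than binary powering with linear space. In degree three, the running time can already go from quasi-linear to quadratic.

Three questions remain open. Theorem~\ref{thm:mod} counts simple roots, so it does not cover $v\gets X^Kv\bmod f$. By Remark~\ref{rk:div}, a lower bound for programs with divisions would have to account for the cost of each step. Finally, an accumulation into a separate output has an invertible Jacobian matrix everywhere, so a tradeoff for such maps would need a different method.

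\end{document}
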